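# Mixing Regions in Testing Pools: Minimax Single-Stage Design for Regional Prevalence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When prevalence must be estimated in many regions, the natural approach is to divide the budget and pool each region on its own. We show that this is far from optimal when tests are scarce and infections may be concentrated in unknown regions. We study single-stage designs with error-free tests, in which each specimen is used once. There are $K$ regions, with prevalences that are at most $p_{UB}\le 1/2$ and average at most $\mu$, where $1\le R=p_{UB}/\mu\le K$.

We determine the minimax mean squared error, averaged over regions, up to absolute constants for every budget and all per-test and per-specimen costs. If specimens are free and $n\ge K$ tests are available, region-by-region pooling has error of order $K\mu^2R/n$. Pools that mix regions attain order $K\mu^2(1+\ln R)/n$, and this order is optimal.

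For the worst-case asymptotic variance with free specimens, we also find the exact constant: as $R\to\infty$, the optimum is $(1+o(1))K\mu^2\ln R/(2n\ln^22)$, and explicit designs approach it. If the specimen cost is any fixed multiple of $\mu$ times the test cost, these designs come within 6.2% of optimal in the same limit.

**Keywords:** pooled testing, prevalence estimation, robust design, budget allocation, minimax risk.

## 1 Introduction

An emerging or seasonal disease is seldom spread evenly. An agency may be confident that overall prevalence is low without knowing whether the infections are scattered across the country or confined to a few counties. Its response depends on the answer, so it needs an estimate for every region from one limited budget.

Pooled testing, in which one test is applied to a mixture of specimens [9], is a standard way to stretch such a budget. For a single population, the choice of pool size has been studied at length [11, 12, 14, 17]. Nguyen, Bish and Bish [16] optimize the number and common size of the pools in a single stage, under per-test and per-specimen costs. They show that the robust design is the one tuned to the largest possible prevalence, and they name pool design and budget allocation across regions as an open direction. That problem is our subject.

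Earlier work suggests keeping regions apart. In group testing regression, homogeneous pools are known to outperform randomly formed pools [1, 8, 18]. Indeed, we show that mixing gains nothing if the design can be tuned to the true prevalences and pool sizes need not be integers. Under uncertainty, however, separate pools have a serious drawback. Any region could be a hot spot, so all regions need small pools. Few regions actually are hot spots, so almost every test is negative.

We show that mixed pools remove this waste, apart from an unavoidable logarithmic factor. Throughout, tests are error-free, testing has one stage, and pools share no specimens. There are two main results.

- Theorem 1 gives the minimax mean squared error over all such designs and all estimators, up to absolute constants. It holds at every budget, including budgets that buy fewer tests than there are regions. When tests are the only cost, a factor $R$, the ratio of the regional bound to the bound on the average, is replaced by $1+\ln R$.
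- Theorem 2 treats the criterion of [16], the worst-case asymptotic variance, as $R\to\infty$. When tests are the only cost, it gives the exact leading constant, together with asymptotically optimal designs and least favorable prevalence distributions. In these designs, a pool combines contributions of many different sizes from randomly chosen regions.

To our knowledge, neither the rate nor the constant was known. Several ingredients have precedents.

- Geometrically spaced pool sizes, and lower bounds that randomize an unknown scale, are used to estimate a single number of defectives within a constant factor [3, 7].
- Our finite-sample design hashes regions into pools, as the Count-Min sketch [5] hashes items into counters.
- The constant $\ln^22$ is familiar from Bloom filters [2], and inverse-square size distributions from LT codes [15].
- Sparse vectors of rates or probabilities have been estimated from Poisson counts [13] and from short messages about single samples [4]. Those observation models differ from a pooled test, which saturates once it contains one infected specimen.

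Section 2 formulates the models, and Section 3 studies the information in a mixed pool. Section 4 states the main results, Section 5 gives numerical guarantees, and Section 6 concludes. The proofs are in the Appendix.

## 2 Notation, Assumptions, and Models

### 2.1 Notation and Assumptions

Specimens from region $i\in\{1,\dots,K\}$ are infected with probability $p_i$, independently of all other specimens. The tester knows only that $\mathbf p=(p_1,\dots,p_K)$ lies in

$$\mathcal U=\Big\{\mathbf p\in[0,p_{UB}]^K:\ \frac1K\sum_i p_i\le\mu\Big\}.$$

We assume

$$0<\mu\le p_{UB}\le\tfrac12,\qquad R\equiv p_{UB}/\mu\le K.\tag{1}$$

The last condition loses nothing, because the bound on the average already gives $p_i\le K\mu$. Write $q_i=1-p_i$ and $\lambda_i=-\ln q_i$. Then $q_i\lambda_i\le p_i\le\lambda_i\le p_i\ln4$.

A *pool* is a vector $\mathbf m$ of nonnegative integers, where $m_i$ counts its specimens from region $i$. Each specimen is used in one pool only. The test is error-free, so the pool is negative with probability $e^{-\mathbf m\cdot\boldsymbol\lambda}$. Its cost is

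$$c(\mathbf m)=c_f+c_v\sum_i m_i,\qquad c_f>0,\ c_v\ge0,$$

and its *load* is $z=\mu\sum_i m_i$. The budget is $B>0$. We put $\tau=c_v/(c_f\mu)$, so that $c(\mathbf m)=c_f(1+\tau z)$.

Two functions appear throughout:

$$h(x)=\frac1{e^x-1},\qquad \ell(x)=\int_x^\infty h(y)\,dy=-\ln(1-e^{-x}).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants only.

### 2.2 Models for Pool Design Optimization

**Mean squared error model.** A *design* is a possibly random list of pools of total cost at most $B$, chosen before any result is seen. Define

$$\mathcal E^*=\inf_{\text{design},\ \hat{\mathbf p}}\ \sup_{\mathbf p\in\mathcal U}\ \frac1K\sum_i\mathbb E(\hat p_i-p_i)^2.$$

A design is *separate* if each pool draws on one region only. Let $\mathcal E^{\rm sep}$ be the same infimum over separate designs. It allows any pool sizes and any division of the budget.

**Asymptotic variance model.** Here a design is a distribution $\xi$ on pools with finite mean cost $c(\xi)$. The number of pools is $n=B/c(\xi)$, treated as continuous. The Fisher information about $\boldsymbol\lambda$ per pool, and the asymptotic variance for region $i$, are

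$$I=\mathbb E_\xi\big[\mathbf m\mathbf m^{\top}h(\mathbf m\cdot\boldsymbol\lambda)\big],\qquad \sigma_i^2=\frac{q_i^2\,(I^{-1})_{ii}}{n}.$$

An empty pool contributes zero to $I$, and a singular $I$ is assigned infinite variance. The objective is

$$V(\xi)=\sup_{\mathbf p\in\mathcal U,\ \mathbf p>0}\frac1K\sum_i\sigma_i^2,\qquad V^*=\inf_\xi V(\xi).$$

For $K=1$ and a common pool size, this is the robust joint model of [16].

## 3 Properties of the Information Matrix

### 3.1 Designs Tuned to Known Prevalences

We first show that the case for mixing rests on uncertainty.

**Proposition 1.** Fix $\mathbf p>0$ and allow real pool sizes. For every design $\xi$, there is a separate design with the same mean cost whose information matrix at $\mathbf p$ is at least that of $\xi$, in the positive semidefinite order.

The separate design in Proposition 1 depends on $\mathbf p$, so a tester who knows only $\mathcal U$ cannot use it.

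### 3.2 Poisson Designs

Mixing couples the regions, which makes $I$ hard to invert. The following class avoids this difficulty.

**Definition 1.** Let $\nu_r\ge0$, $r=1,2,\dots$, satisfy $\sum_r r\nu_r<\infty$. In the *Poisson design* with rates $\nu_r$, a pool receives a Poisson$(\nu_r)$ number of *pieces* of size $r$, independently over $r$. Each piece consists of $r$ specimens from one region, chosen uniformly and independently.

**Lemma 1.** For a Poisson design and $\mathbf p>0$, let $\psi=K^{-1}\sum_{i,r}\nu_r(1-q_i^r)$. Then $I\succeq\operatorname{diag}(d_1,\dots,d_K)$, where

$$d_i=\frac1K\sum_r\nu_r\,r^2\,h(r\lambda_i+\psi).$$

In particular, $\sigma_i^2\le q_i^2/(nd_i)$.

The other regions therefore enter the bound through the single number $\psi$. This already yields an explicit guarantee.

**Corollary 1.** For $0<\varepsilon<1$, the Poisson design with

$$\nu_r=\frac{\ln2}{\mu\ln(1/\varepsilon)}\cdot\frac{(1-\varepsilon)^r}{r^2}$$

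has mean pool size $(\ln2)/\mu$. For every positive $\mathbf p\in\mathcal U$ and every $i$,

$$\sigma_i^2\le\frac{K\mu\,(p_i+\varepsilon)\ln(1/\varepsilon)}{n(1-\varepsilon)\ln^22}.$$

## 4 Pool Design Optimization

We begin with the finite-sample problem. Let

$$\eta=c_v+c_f\mu,\qquad b=\lfloor2+\tau\rfloor,\qquad J=1+\lfloor\log_bR\rfloor.$$

**Theorem 1.** Under (1), for all $c_f>0$, $c_v\ge0$ and $B>0$,

$$\mathcal E^*\asymp\mu\min\Big\{p_{UB},\ \frac{K(c_v+c_f\mu)J}{B}\Big\},\qquad
\mathcal E^{\rm sep}\asymp\mu\min\Big\{p_{UB},\ \frac{K(c_v+c_fp_{UB})}{B}\Big\}.$$

The first term in each minimum corresponds to not testing at all. In the second, separate designs pay for tests at the regional bound $p_{UB}$. Mixed designs pay at the average $\mu$, but must cover $J$ scales of prevalence. The design and estimator attaining the first rate are given explicitly in the proof.

**Corollary 2.** If $c_v=0$ and $n=B/c_f$, then

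$$\mathcal E^*\asymp\mu^2\min\Big\{R,\frac{K(1+\ln R)}n\Big\},\qquad \mathcal E^{\rm sep}\asymp\mu^2\min\Big\{R,\frac{KR}n\Big\}.$$

For example, let $R=K$, so that one region may hold all the infections. To cut the no-test error by a sufficiently large constant factor, separate designs need order $K$ tests. Mixed designs need order $1+\ln K$.

We next turn to leading constants. For $t>0$, let

$$\Gamma(t)=\min_{u>0}\frac{t+\tau u}{u\,\ell(u)}.$$

For $x>0$, let $s(x)$ be $\ln(x/\mu)/\ln R$, truncated to $[0,1]$.

**Definition 2.** For $0<u<\ln2$, put $\alpha=\ell(u)/h(u)-u$, which is positive by Lemma 2 in Appendix B. On $[0,1]$, define

$$G(s)=\sqrt{\alpha^2+4u(u+\alpha)s},\qquad g(s)=G'(s)=\frac{2u(u+\alpha)}{G(s)}.$$

Let $r_-=\lceil1/p_{UB}\rceil$ and $r_+=\lfloor1/\mu\rfloor$. For $\delta>0$, the *graded design* $\xi_{u,\delta}$ is the Poisson design with main rates

$$\nu_r=\frac{g(s(1/r))}{\mu r^2\ln R},\qquad r_-\le r\le r_+,$$

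and an additional rate $\delta/(\mu r)$ at each of $r=r_-$ and $r=r_+$.

**Theorem 2.** Fix $\tau\ge0$. Let $R\to\infty$, with the other parameters varying in any way that satisfies (1) and $c_v=\tau c_f\mu$. Write

$$v(\xi)=\frac{B\,V(\xi)}{c_fK\mu^2\ln R},\qquad v^*=\inf_\xi v(\xi).$$

1. $\liminf v^*\ge\int_0^1\Gamma(t)\,dt$.
2. For every $u\in(0,\ln2)$,
$$\limsup_{\delta\to0}\ \limsup_{R\to\infty}\ v(\xi_{u,\delta})\le\frac{1/2+\tau u}{u\,\ell(u)}.$$
Consequently, $\limsup v^*\le\Gamma(1/2)$.
3. The ratio of these two bounds is at most $2/(e\ln2)<1.062$. They coincide when $c_v=0$. In that case, with $n=B/c_f$,
$$V^*=(1+o(1))\,\frac{K\mu^2\ln R}{2\,n\ln^22}.$$

When $c_v=0$, the designs approach optimality as $u\uparrow\ln2$ and $\delta\downarrow0$, and their profile tends to $g(s)=\ln2/\sqrt s$. In the corresponding limit of the least favorable distributions, a fraction $\sqrt s$ of all infections lies in regions with prevalence at most $\mu R^s$.

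The square root balances two effects. When infections are more concentrated, fewer specimens sit in pieces of a suitable size. At the same time, a pool is less often made positive by other regions. With this profile, the two effects cancel in the variance bound.

## 5 Case Study: A Limited Supply of Test Kits

Consider $K=3000$ regions and $c_v=0$. Let $\sigma_*^2$ be the smallest single-pool asymptotic variance at $p_{UB}$, that is,

$$\sigma_*^2=\min_{m\ge1}\frac{1-(1-p_{UB})^m}{m^2(1-p_{UB})^{m-2}}.$$

If $K/R$ is an integer, every separate design has $V\ge K\sigma_*^2/(Rn)$. To see this, let the prevalence approach $p_{UB}$ in the $K/R$ regions with the fewest tests and zero elsewhere, and use convexity of $1/x$.

Table 1 compares this lower bound with the upper bound of Corollary 1. The value $p_{UB}=0.09$ is the West Nile virus bound used in [16], for which the best $m$ is 17. The other inputs are illustrative. The entries are evaluations of the bounds, not simulations.

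**Table 1.** Bounds on $nV/K$.

| $p_{UB}$ | $\mu$ | $\varepsilon$ | Mean mixed pool size | Separate, at least | Mixed, at most | Gain, at least |
|---|---|---|---|---|---|---|
| 0.09 | 0.003 | 0.0005 | 231 | $3.79\times10^{-4}$ | $1.67\times10^{-4}$ | 2.2 |
| 0.09 | 0.0009 | 0.0001 | 770 | $1.13\times10^{-4}$ | $1.73\times10^{-5}$ | 6.5 |
| 0.5 | 0.01 | 0.002 | 69 | $3.75\times10^{-3}$ | $1.56\times10^{-3}$ | 2.4 |
| 0.5 | 0.003 | 0.0005 | 231 | $1.12\times10^{-3}$ | $1.67\times10^{-4}$ | 6.7 |

These gains require an assay that tolerates large pools, and they shrink when specimens are expensive. With the costs $c_f=72$ and $c_v=4$ of [16], the first row has $\eta J\approx8.4$ and $c_v+c_fp_{UB}\approx10.5$. Theorem 1 then promises no substantial gain.

## 6 Conclusions and Future Research Directions

Robust surveillance of many regions cannot in general be reduced to dividing a budget among single-region designs. When tests are the scarce resource, the composition of the pools changes the order of the worst-case error. For error-free, single-stage testing with disjoint pools, we have found the optimal order at all costs and budgets. With free specimens, we have also found the optimal asymptotic variance constant as $R\to\infty$.

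Several questions remain. Theorem 2 leaves a gap of at most 6.2% when $c_v>0$, and gives no rate of convergence in $R$. Our lower bounds do not cover designs that split a specimen among several pools, and we do not know whether those designs can reduce the order $\ln R$. Dilution, test errors and unequal regional weights also deserve study.

## Appendix A: Summary of Notation

| Symbol | Meaning |
|---|---|
| $K,\ p_{UB},\ \mu,\ R$ | Number of regions, regional bound, bound on the average, $p_{UB}/\mu$ |
| $c_f,\ c_v,\ B$ | Test cost, specimen cost, budget |
| $\tau,\ \eta$ | $c_v/(c_f\mu)$ and $c_v+c_f\mu$ |
| $b,\ J$ | Ratio between scales, number of scales |
| $\mathbf m,\ z,\ r$ | Pool, its load, piece size |

## Appendix B: Supporting Results

We use two classical inequalities.

*Van Trees' inequality* [10]. Suppose a scalar parameter has a smooth prior density $f$ on a compact interval, vanishing at the endpoints. Suppose the data take finitely many values, with smooth positive probabilities and Fisher information $\mathcal I$. Then every estimator has Bayes mean squared error at least $1/(\mathbb E\,\mathcal I+\int f'^2/f)$. The cosine-squared density on an interval of length $x$ has $\int f'^2/f=4\pi^2/x^2$.

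*Fano's inequality* [6]. If $U$ is uniform on $D\ge2$ values, any guess of $U$ from data $Y$ is wrong with probability at least $1-(\mathrm{MI}(U;Y)+\ln2)/\ln D$, where $\mathrm{MI}$ is mutual information.

**Lemma 2.**

1. The function $\ell$ is convex and decreasing, and $\ell(x)\le h(x)\le e^{-x/2}/x$.
2. The function $\kappa(u)=uh(u)/\ell(u)$ is strictly increasing, and $\kappa(\ln2)=1$. The maximum of $u\ell(u)$ is $\ln^22$, attained at $u=\ln2$.
3. $\int_0^1\Gamma(t)\,dt\ge\frac{e\ln2}2\,\Gamma(1/2)$.

## Appendix C: Proofs

**Proof of Lemma 2.** *Part 1.* Use $\ell'=-h$, $\ell=\ln(1+h)$ and $e^x-1\ge xe^{x/2}$.

*Part 2.* We have $1/\kappa(u)=\int_1^\infty h(uy)/h(u)\,dy$. The integrand strictly decreases in $u$, because $-xh'(x)/h(x)=x/(1-e^{-x})$ strictly increases. Substitution gives $\kappa(\ln2)=1$. The derivative of $\ln(u\ell(u))$ with respect to $\ln u$ is $1-\kappa(u)$, which gives the maximum.

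*Part 3.* Let $u_0$ attain $\Gamma(1/2)$, and put $\kappa_0=\kappa(u_0)$. The first-order condition is $\kappa_0=1/(1+2\tau u_0)$. By the weighted arithmetic–geometric mean inequality,

$$\frac{t+\tau u}{1/2+\tau u_0}=\kappa_0(2t)+(1-\kappa_0)\frac u{u_0}\ge(2t)^{\kappa_0}\Big(\frac u{u_0}\Big)^{1-\kappa_0}.$$

By Part 2, $\ln(u\ell(u))$ is concave in $\ln u$, so $u\ell(u)\le u_0\ell(u_0)(u/u_0)^{1-\kappa_0}$. Hence $\Gamma(t)\ge(2t)^{\kappa_0}\Gamma(1/2)$. Integrating gives the factor $2^{\kappa_0}/(1+\kappa_0)$. This is at least $(e\ln2)/2$, since $2^y/y\ge e\ln2$ for $y>0$. □

**Proof of Proposition 1.** For a nonempty pool $\mathbf m$, put $x=\mathbf m\cdot\boldsymbol\lambda$. Replace it, with probability $m_i\lambda_i/x$, by a pool of size $x/\lambda_i$ from region $i$. The mean size is unchanged. The information becomes $xh(x)\operatorname{diag}(m_i/\lambda_i)$, which dominates $h(x)\mathbf m\mathbf m^\top$ by the Cauchy–Schwarz inequality. □

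**Proof of Lemma 1.** The numbers $N_{ir}$ of pieces of size $r$ from region $i$ are independent Poisson$(\nu_r/K)$ variables, and $m_i=\sum_r rN_{ir}$. Since $h(x)=\sum_{k\ge1}e^{-kx}$, every vector $\mathbf y$ satisfies

$$\mathbf y^\top I\mathbf y=\sum_{k\ge1}\mathbb E\big[(\mathbf y\cdot\mathbf m)^2e^{-k\mathbf m\cdot\boldsymbol\lambda}\big].$$

Reweight the distribution by $e^{-k\mathbf m\cdot\boldsymbol\lambda}$. The $N_{ir}$ remain independent and Poisson, with means $\nu_rq_i^{kr}/K$. The normalizing constant is

$$\exp\Big(-\frac1K\sum_{i,r}\nu_r(1-q_i^{kr})\Big)\ge e^{-k\psi}.$$

A second moment is at least the variance. The $k$th term is therefore at least $e^{-k\psi}K^{-1}\sum_{i,r}y_i^2r^2\nu_rq_i^{kr}$. Summing over $k$ gives $\sum_i d_iy_i^2$. □

**Proof of Corollary 1.** Put $\rho=1-\varepsilon$ and $a=\ln2/(\mu\ln(1/\varepsilon))$. Then $\sum_r r\nu_r=(\ln2)/\mu$. Since $1-q_i^r\le rp_i$, we have $\psi\le\ln2$. Using $1-\rho q_i^k\le k(p_i+\varepsilon)$,

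$$Kd_i\ge a\sum_{k\ge1}\frac{2^{-k}\rho q_i^k}{1-\rho q_i^k}\ge\frac{a\rho}{p_i+\varepsilon}\ln\frac2{1+p_i}.$$

For $p_i\le1/2$, we have $\ln(2/(1+p_i))\ge\ln2-p_i\ge q_i^2\ln2$. Lemma 1 now gives the result. □

### Proof of Theorem 1

The definition of $b$ gives $\eta\le bc_f\mu\le2\eta$. Hence every pool of load $z$ satisfies

$$\frac{\mu c(\mathbf m)}\eta=\frac{c_f\mu+c_vz}{c_f\mu+c_v}\ge\max\Big\{\frac1b,\ \min(1,z)\Big\}.\tag{2}$$

**Part 1. Upper bound on $\mathcal E^*$.** Put $\theta=B/(2100K\eta J)$. If $\theta<32/p_{UB}$, the zero estimator has error at most $\mu p_{UB}$, which suffices. Assume from now on that $\theta\ge32/p_{UB}$. We construct an estimator with

$$\mathbb E(\hat p_i-p_i)^2\lesssim(p_i+\mu)/\theta\quad\text{for every } i.\tag{3}$$

Averaging (3) over $i$ gives the claimed bound.

*a. One piece size.* Let $\epsilon=1/(64b)$ and $r_0=\lfloor1/p_{UB}\rfloor$. A *round* of size $r\ge r_0$ has $w=\lceil K\mu r/\epsilon\rceil$ pools, arranged in a cycle. Each region independently chooses one pool uniformly and puts $r$ new specimens in it. Since $K\mu r\ge p_{UB}r_0\ge1/2$, we have $2\le w\le2K\mu r/\epsilon$. A round thus costs at most $257K\eta r$.

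Fix a region $i$ and write $p=p_i$. Let $Y$ indicate that its pool is positive, and let $Y'$ indicate that the next pool in the cycle is positive. The contributions of the other regions have the same distribution in these two pools. With $a=1-(1-p)^r\le rp$, it follows that

$$\beta\equiv\mathbb EY'\le K\mu r/w\le\epsilon,\qquad \mathbb EY=\beta+(1-\beta)a.$$

From $d$ independent rounds, compute the means $\bar Y$ and $\bar Y'$, and set $\hat\beta=\min(\bar Y',1/2)$. Let $\hat a$ be $(\bar Y-\hat\beta)/(1-\hat\beta)$ truncated to $[0,3/4]$. Define $\hat p^{(r)}=1-(1-\hat a)^{1/r}$. We always have $0\le\hat p^{(r)}\le2/r$.

Suppose $rp\le1$, so that $a\le3/4$. The map $(y,\beta)\mapsto(y-\beta)/(1-\beta)$ is Lipschitz on $[0,1]\times[0,1/2]$. Hence $\mathbb E(\hat a-a)^2\lesssim(rp+\epsilon)/d$. The map $a\mapsto1-(1-a)^{1/r}$ has slope at most $4/r$ on $[0,3/4]$. Therefore

$$\mathbb E(\hat p^{(r)}-p)^2\lesssim\frac{p+\epsilon/r}{rd}\qquad\text{if } rp\le1.\tag{4}$$

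*b. Selecting a piece size.* Let $r_j=r_0b^j$ for $0\le j\le j_1$, where $j_1$ is the largest index with $r_j\le\min(\theta,1/\mu)$. There are at most $J+1$ such sizes. For each one, run two independent sets of $\lceil\theta/r_j\rceil$ rounds. All these pools are tested in the same stage.

Using the first sets, let $\hat\jmath$ be the smallest $j$ with $\bar Y\ge16\epsilon$, or $j_1$ if there is none. Let $\tilde p=\hat p^{(r_{\hat\jmath})}$, computed from the second set. Let $j_0\le j_1$ be the largest index with $r_jp\le1$.

If $j_0<j_1$, then at size $r_{j_0}$ we have $\mathbb EY\ge r_{j_0}p/2>1/(2b)=32\epsilon$. Chebyshev's inequality gives $\mathbb P(\hat\jmath>j_0)\le8/(\theta p)$. On that event $0\le\tilde p\le2p$, so it contributes at most $8p/\theta$ to the mean squared error.

By (4) and independence, the event $\hat\jmath\le j_0$ contributes at most a constant times

$$\frac1\theta\Big(p+\sum_{j\le j_0}\mathbb P(\hat\jmath=j)\frac\epsilon{r_j}\Big).$$

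The terms of this sum fall into three groups.

- Terms with $r_jp\ge\epsilon$ total at most $p$.
- The term $j=j_1$ is at most $\mu+1/\theta$, by maximality of $j_1$.
- In every other term, $\mathbb EY\le2\epsilon$ and $\hat\jmath=j$ requires $\bar Y\ge16\epsilon$. Chernoff's bound gives $\mathbb P(\hat\jmath=j)\le(e/8)^{16\epsilon\theta/r_j}\le e^{-\epsilon\theta/r_j}$. The $r_j$ are geometric with ratio at least two, so these terms total $\lesssim1/\theta$.

We conclude that

$$\mathbb E(\tilde p-p)^2\lesssim(p+\mu+1/\theta)/\theta.\tag{5}$$

If $\theta\mu\ge1$, this proves (3) with $\hat p_i=\tilde p$.

*c. Small budgets.* If $\theta\mu<1$, add $2J$ rounds of size $r=\lfloor\theta/16\rfloor$, noting that $r\ge\theta/32\ge r_0$. Let $A$ be the event that at least $J$ of the added pools containing region $i$ are positive. Set $\hat p_i=\tilde p\,\mathbf 1_A$.

If $\theta p\ge1$, Markov's inequality for the number of negative pools gives $\mathbb P(A^c)\le2e^{-\theta p/32}\lesssim1/(\theta p)$. Thus $p^2\mathbb P(A^c)\lesssim p/\theta$, and (3) follows from (5).

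If $\theta p<1$, a union bound over sets of $J$ rounds gives

$$\mathbb P(A)\le\big(4(\epsilon+\theta p/16)\big)^J\le(8\epsilon)^J+(\theta p/2)^J\le1/R+\theta p.$$

The event $A$ is independent of $\tilde p$. By (5), the error is $\lesssim(1/R+\theta p)/\theta^2+p^2$. Since $1/(R\theta)=\mu/(\theta p_{UB})\le\mu$, (3) follows again.

The total cost is at most $257K\eta\,[4(J+1)\theta+J\theta/8]\le B$.

**Part 2. Lower bound on $\mathcal E^*$.** We use priors that do not depend on the design, so it suffices to consider a fixed list of nonempty pools.

For an integer $1\le D\le K$, form $\lfloor K/D\rfloor\ge K/(2D)$ disjoint blocks of $D$ regions. In each block, independently choose one *hot* region uniformly. Call the resulting set $H$ a *$D$-selection*.

*a. Unknown scale.* Fix $1\le J'\le J$. For $0\le j<J'$, put

$$D_j=\lfloor R/b^j\rfloor,\qquad x_j=\frac{p_{UB}}{8b^j},\qquad\text{so that}\quad \frac{\mu D_j}8\le x_j\le\frac{\mu D_j}4.$$

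Choose $j$ uniformly, and let $H$ be a $D_j$-selection. Outside $H$, set $\lambda_i=\mu/4$. In $H$, draw the $\lambda_i$ independently from the cosine-squared density on $[\mu/4+x_j,\ \mu/4+2x_j]$. Then $\max_i\lambda_i\le p_{UB}$ and the average of the $\lambda_i$ is at most $3\mu/4$. Hence $\mathbf p\in\mathcal U$.

We may truncate estimates of $p_i$ to $[0,1/2]$, where $p\mapsto\lambda$ is 2-Lipschitz. It is therefore enough to bound the error in $\boldsymbol\lambda$.

Let $\mathcal I_i=\sum_{\text{pools}}m_i^2h(\mathbf m\cdot\boldsymbol\lambda)$. Apply van Trees' inequality to each hot coordinate, conditionally on $j$, $H$ and the other coordinates. The Cauchy–Schwarz inequality then gives

$$\mathbb E\sum_i(\hat\lambda_i-\lambda_i)^2\ge\frac{\big(\mathbb E[\,|H|x_j]\big)^2}{\mathbb E\sum_{i\in H}x_j^2\mathcal I_i+4\pi^2\,\mathbb E|H|}.\tag{6}$$

Here $|H|x_j\ge K\mu/16$ and $\mathbb E|H|\le4Kb^{J'-1}/(RJ')$.

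Given $j$, a region is hot with probability at most $\mu/(4x_j)$. When region $i$ is hot, a pool of load $z$ has $\mathbf m\cdot\boldsymbol\lambda\ge m_ix_j+z/4$. This pool therefore contributes at most

$$\frac1{4J'}\sum_i\mu m_i\sum_{j<J'}y_{ij}\,h(y_{ij}+z/4),\qquad y_{ij}=m_ix_j,\tag{7}$$

to the first term of the denominator in (6).

By Lemma 2, $y\,h(y+z/4)\le e^{-z/8}\min(1,4y/z)e^{-y/2}$. For $m_i>0$, the $y_{ij}$ form a geometric sequence in $j$ with ratio $1/b$. The terms with $y<z$ or $y>1$ total $\lesssim e^{-z/8}$. At most $1+\log_b^+(1/z)$ terms remain, each at most $e^{-z/8}$.

For $z\le1$, we have $z\log_b(1/z)=z+z\log_b(1/(bz))\le z+1/b$. Using (2), expression (7) is at most a constant times

$$\frac{ze^{-z/8}\big(1+\log_b^+(1/z)\big)}{J'}\lesssim\frac{\min(1,z)+1/b}{J'}\lesssim\frac{\mu c(\mathbf m)}{\eta J'}.$$

Summing over pools and substituting in (6) gives

$$\mathcal E^*\gtrsim\mu\min\{K\eta J'/B,\ p_{UB}b^{1-J'}\}.\tag{8}$$

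Let $x^*=\min\{p_{UB},K\eta J/B\}$. We must show that $\mathcal E^*\gtrsim\mu x^*$. If $J<40$, use (8) with $J'=1$. If $x^*\le p_{UB}b^{1-\lceil J/2\rceil}$, use (8) with $J'=\lceil J/2\rceil$. Since $R\ge b^{J-1}$, the remaining case has

$$J\ge40,\qquad x^*>\mu b^{\lfloor J/2\rfloor}.$$

*b. Unknown location.* In that case, put $x=x^*/256$ and $D=\lceil x/\mu\rceil$. Then

$$b^{J/4}\le b^{\lfloor J/2\rfloor-8}\le D\le\min(K,2x/\mu).$$

Give prevalence $x$ to the regions of a $D$-selection, and zero to the rest. This vector lies in $\mathcal U$, and there are $N\ge K\mu/(4x)$ blocks.

Under this prior, a pool of load $z$ is positive with some probability $\rho\le\min(1,z)$. Its entropy is at most its cross-entropy with a Bernoulli$(1/(1+b))$ variable. By (2), this is

$$\rho\ln b+\ln(1+1/b)\le3\mu c(\mathbf m)\ln b/\eta.$$

The hot positions in different blocks are independent, so their mutual informations with the data sum to at most the entropy of the data. Their average is therefore at most

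$$\frac{3\mu B\ln b}{\eta N}\le\frac{12xB\ln b}{K\eta}\le\frac{12}{256}J\ln b\le\frac3{16}\ln D.$$

In each block, guess the region with the largest estimate. Since $D\ge2^{10}$, Fano's inequality shows that on average at least half of these guesses are wrong. A wrong guess forces squared error at least $x^2/2$ in its block. Thus $\mathcal E^*\ge Nx^2/(4K)\ge\mu x/16$, as required.

**Part 3. Separate designs.** For the upper bound, give each region $d=\lfloor B/(K(c_f+c_vr_0))\rfloor$ pools of size $r_0$. If $d\ge1$, the argument for (4), with $\beta=\hat\beta=0$, gives error

$$\lesssim\frac{p_i}{r_0d}\lesssim\frac{p_iK(c_v+c_fp_{UB})}B.$$

Use this design or the zero estimator, whichever has the better bound. If $d=0$, the minimum in the theorem is $p_{UB}$, and the zero estimator suffices.

For the lower bound, use (6) with $J'=1$. A pool of $m$ specimens from one region, with $y=mx_0$, contributes at most

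$$\frac{y^2h(y)}{D_0}\le\frac{\min(1,y)}{D_0}\le\frac{x_0\,c(\mathbf m)}{D_0(c_v+c_fx_0)}\lesssim\frac{\mu c(\mathbf m)}{c_v+c_fp_{UB}}$$

to the first term of the denominator. Hence (8) holds for $\mathcal E^{\rm sep}$ with $J'=1$ and with $\eta$ replaced by $c_v+c_fp_{UB}$. □

**Proof of Corollary 2.** When $c_v=0$, we have $b=2$ and $J\asymp1+\ln R$. Apply Theorem 1. □

### Proof of Theorem 2

In this proof, $O(\cdot)$ and $o(1)$ refer to $R\to\infty$ with $\tau$, $\delta$ and, in Part 2, $u$ fixed. They are uniform in all other quantities.

**Part 1.** *a. The prior.* Fix $0<\delta<1/4$ and put $L=(1-\delta)\ln R$. In this part only, define $s(x)$ with $L$ in place of $\ln R$.

The function $\Gamma$ is positive, increasing and concave on $(0,\infty)$, and hence continuous. Let $\Lambda=\int_\delta^{1-\delta}\Gamma(t)\,dt$, and define $F:[0,1]\to[\delta,1-\delta]$ by

$$\int_\delta^{F(s)}\Gamma(t)\,dt=\Lambda s.$$

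Then $\Gamma(F)F'=\Lambda$, and $F'$ is bounded.

Let $X_1,\dots,X_K$ be independent. Each has density $\mu F'(s(x))/(Lx^2)$ on $[\mu,\mu e^L]$ and its remaining mass at zero. The density has total mass $O(1/L)$, so this is well defined for large $R$. For all $x>0$,

$$\mathbb E[X_i\mathbf 1_{X_i\le x}]=\mu\big(F(s(x))-\delta\big),\qquad \mathbb E[X_i^2\mathbf 1_{X_i\le x}]=O(\mu x/L).\tag{9}$$

Set $\lambda_i=\delta\mu+X_i$. Then $\lambda_i\le2p_{UB}R^{-\delta}$, so $p_i\le p_{UB}$ for large $R$ and $q_i=1-o(1)$.

Let $A$ be the event $\sum_i\lambda_i\le K\mu$, on which $\mathbf p\in\mathcal U$. We have $X_i\le K\mu R^{-\delta}$ and $\mathbb EX_i=(1-2\delta)\mu$. Hence $\sum_{l\ne i}X_l$ has variance at most $K^2\mu^2R^{-\delta}$. Chebyshev's inequality gives $\mathbb P(A\mid X_i)=1-o(1)$, uniformly in $X_i$.

Define $\omega(x)=x\,\Gamma(F(s(x)))$, with $\omega(0)=0$. Then $\mathbb E\omega(X_i)=\mu\Lambda$, and so

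$$\mathbb E[\mathbf 1_A\,\omega(X_i)]=(1-o(1))\mu\Lambda.\tag{10}$$

*b. A bound for every pool.* We claim that, uniformly over nonempty pools $\mathbf m$,

$$W(\mathbf m)\equiv\sum_i m_i^2\,\mathbb E\big[\omega(X_i)^2h(\mathbf m\cdot\boldsymbol\lambda)\big]\le\frac\Lambda L\,(1+\tau z+o(1)).\tag{11}$$

Sums below run over regions present in the pool. Put $Z_i=\delta z+\sum_{l\ne i}m_lX_l$, so that $\mathbf m\cdot\boldsymbol\lambda=m_iX_i+Z_i$. Integrate over $X_i$, substitute $y=m_iX_i$, and use $\Gamma(F)F'=\Lambda$. This gives

$$\frac L\Lambda W(\mathbf m)\le\sum_i\mu m_i\,\mathbb E\int_0^\infty\Gamma\big(F(s(y/m_i))\big)\,h(y+Z_i)\,dy.\tag{12}$$

Since $Z_i\ge\delta z$, the right side is at most $\Gamma(1)z\ell(\delta z)$. This is at most one outside a fixed compact interval $[z_1,z_2]\subset(0,\infty)$. We may therefore assume $z\in[z_1,z_2]$.

Put $s_i=s(1/m_i)$ and $u=\sum_i\mu m_iF(s_i)\ge\delta z_1$. We have $|s(y/m_i)-s_i|\le|\ln y|/L$, and $h(y+Z_i)\le h(y+\delta z_1)$, which is integrable in $y$. By uniform continuity of $\Gamma\circ F$ and dominated convergence, the integral in (12) equals $\Gamma(F(s_i))\ell(Z_i)+o(1)$.

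Next, truncate:

$$Z_i\ge Z_i'\equiv\delta z+\sum_{l\ne i}m_lX_l\mathbf 1_{m_lX_l\le1}.$$

By (9), $\operatorname{Var}Z_i'=O(z/L)$ and

$$\mathbb EZ_i'=u-\mu m_i\big(F(s_i)-\delta\big)=u+O(1/L).$$

The last step uses $\mu m_is_i\le\mu m_i\ln^+(1/(\mu m_i))/L\le1/L$. Since $\ell$ is decreasing and Lipschitz on $[\delta z_1,\infty)$, it follows that $\mathbb E\ell(Z_i)\le\ell(u)+o(1)$.

Finally, the definition of $\Gamma$ gives $\Gamma(F(s_i))\ell(u)\le F(s_i)/u+\tau$. Multiplying by $\mu m_i$ and summing over $i$ gives $1+\tau z$. This proves (11).

*c. Conclusion.* For any design $\xi$, averaging (11) over its pools gives

$$\mathbb E\sum_i\omega(X_i)^2I_{ii}\le(1+o(1))\frac{\Lambda\,c(\xi)}{L\,c_f}.$$

Now use $(I^{-1})_{ii}\ge1/I_{ii}$, the Cauchy–Schwarz inequality and (10):

$$V(\xi)\ge\frac{1-o(1)}{nK}\,\mathbb E\sum_i\frac{\mathbf 1_A}{I_{ii}}
\ge\frac{1-o(1)}{nK}\cdot\frac{\big(\mathbb E\sum_i\mathbf 1_A\,\omega(X_i)\big)^2}{\mathbb E\sum_i\omega(X_i)^2I_{ii}}
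\ge(1-o(1))\frac{c_fK\mu^2\Lambda L}B.$$

Thus $\liminf v^*\ge(1-\delta)\Lambda$. Letting $\delta\to0$ proves Part 1.

**Part 2.** Put $L=\ln R$. Note that $G(0)=\alpha$, $G(1)=\alpha+2u$ and $(u+\alpha)h(u)=\ell(u)$. The tangent to the convex function $\ell$ at $u$ gives

$$\ell(y)\ge h(u)\,\big(G(1)-y\big)\qquad\text{for all } y>0.\tag{13}$$

*a. Cost and interference.* Since $\alpha>0$, the function $g$ is smooth and positive on $[0,1]$. Comparing a sum with an integral gives, for $0<p\le p_{UB}$,

$$\sum_{r_-\le r\le\min(r_+,1/p)}\frac{g(s(1/r))}{Lr}=G(1)-G(s(p))+O(1/L).\tag{14}$$

In particular, the mean load is $2u+2\delta+o(1)$. Hence $c(\xi_{u,\delta})=c_f(1+2\tau u+2\tau\delta+o(1))$.

Fix a positive $\mathbf p\in\mathcal U$. Put $s_i=s(p_i)$ and $f_i=p_i/(K\mu)$, so that $\sum_if_i\le1$. Define

$$a=G(1)-\sum_if_i\big(G(1)-G(s_i)\big).$$

Then $a\ge\alpha$ and $a\ge\sum_if_iG(s_i)$.

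To bound $\psi$, use $1-q_i^r\le\min(1,rp_i)$. The main rates with $r>1/p_i$ total $O(p_i/(\mu L))$, and the additional rates contribute at most $2\delta$ to $\psi$. By (14), for large $R$,

$$\psi\le\bar\psi\equiv G(1)-a+3\delta\le2u+3\delta.$$

*b. Regions with $\mu/\delta\le p_i\le\delta p_{UB}$.* In $d_i$, keep only the main rates with $\lceil\delta/p_i\rceil\le r\le\lfloor1/(\delta p_i)\rfloor$. These sizes lie in $[r_-,r_+]$ and satisfy $g(s(1/r))=(1+o(1))g(s_i)$. Moreover,

$$\lambda_i\lceil\delta/p_i\rceil\le3\delta,\qquad \lambda_i\big(\lfloor1/(\delta p_i)\rfloor+1\big)\ge1/\delta.$$

Since $h$ decreases, for small $\delta$ we obtain

$$\lambda_i\sum_rh(r\lambda_i+\psi)\ge\ell(\bar\psi+3\delta)-\ell(1/\delta)\ge h(u)(a-6\delta)-\delta\ge(1-C\delta)\,h(u)\,a.$$

The second inequality uses (13) and Lemma 2. The third uses $a\ge\alpha$, and $C$ depends only on $u$. With $q_i^2\lambda_i\le p_i$ and the formula for $g$, this gives

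$$\frac{q_i^2}{d_i}\le\frac{1+o(1)}{1-C\delta}\cdot\frac{K\mu L\,p_i\,G(s_i)}{2u\,\ell(u)\,a}.$$

Because $\sum_ip_iG(s_i)\le K\mu a$, the unknown quantity $a$ cancels. These regions contribute at most

$$\frac{1+o(1)}{1-C\delta}\cdot\frac{K\mu^2L}{2u\,\ell(u)}$$

to $K^{-1}\sum_iq_i^2/d_i$.

*c. The remaining regions.* If $p_i<\mu/\delta$, the additional rate at $r_+$ gives

$$Kd_i\ge\frac{\delta}{2\mu^2}\,h(2/\delta+\bar\psi),$$

so $1/d_i=O(K\mu^2)$. If $p_i>\delta p_{UB}$, the additional rate at $r_-$ gives

$$Kd_i\ge\frac{\delta}{\mu p_{UB}}\,h(3+\bar\psi),$$

so $1/d_i=O(K\mu p_i)$. Together, these regions contribute $O(K\mu^2)=o(K\mu^2L)$ to $K^{-1}\sum_iq_i^2/d_i$.

By Lemma 1 and the cost computed in step a,

$$\limsup_{R\to\infty}v(\xi_{u,\delta})\le\frac{1+2\tau u+2\tau\delta}{(1-C\delta)\,2u\,\ell(u)}.$$

Let $\delta\to0$. By Lemma 2, the minimum defining $\Gamma(1/2)$ is attained in $(0,\ln2]$. Taking the infimum over $u\in(0,\ln2)$ therefore gives $\limsup v^*\le\Gamma(1/2)$.

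**Part 3.** The bound on the ratio is Part 3 of Lemma 2. If $\tau=0$, Part 2 of that lemma gives $\Gamma(t)=t/\ln^22$. Both bounds then equal $1/(2\ln^22)$. □
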